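# Aggregation and Path Dependence in a Multidimensional Principal–Agent Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of the output history an optimal contract uses in a multidimensional continuous-time principal–agent model with drift control. We assume smooth concave preferences with growth bounds, one strictly risk-averse party, and an effort cost for which total surplus is strictly concave and steep in the incentive. Among contracts of bounded sensitivity there is a unique optimal one, and exactly one of three cases occurs.

1. The contract is a function of terminal output.
2. It is a continuous functional of the output path, and observing output at only $n$ equally spaced dates costs the principal an amount of exact order $n^{-2}$.
3. It is not a continuous functional of the path, and the loss has exact order $n^{-1}$.

We identify both leading constants. For a class of analytic separable costs containing all powers above two, and liquidation functions whose slopes are positive and bounded away from zero, we decide the case from the primitives. The first occurs exactly when the agent is risk neutral. Otherwise, the second occurs exactly when the liquidation value depends on a single linear index determined by the costs.

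## 1 Introduction

In a principal–agent effort model, the principal sees the output of a project and must use it to reward effort that she cannot see. When the project runs over time, she can pay on final results or on the whole record. Holmström and Milgrom [10] showed that final results suffice in a Brownian model with exponential utilities. This leaves two questions: how special is this aggregation property, and what does the principal lose by aggregating when it fails?

Sannikov [19] and Cvitanić et al. [5] reduce the principal's problem to the control of output and promised utility. Its Hamilton–Jacobi–Bellman (HJB) equation is fully nonlinear and degenerate, and the form of the optimal contract is known mainly in solvable cases. One is a risk-neutral agent; see Huang and Touzi [11] for a general treatment. Another is quadratic cost with one task, where Cvitanić et al. [6] obtain a function of terminal output. Chen et al. [3] explain this by an invariant foliation of the state space and prove classical regularity. Abi Jaber and Villeneuve [1] extend aggregation to Gaussian models with memory, and Kršek and Possamaï [12] obtain existence of optimal contracts in a general relaxed formulation.

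In recent work, Qian and Qiao [16] treat several tasks with separable nonquadratic costs. They prove that the value function is concave and locally of class $W^{2,1}_\infty$, and they bound the optimal effort of a regularized problem. They do not construct the optimal contract or describe what replaces the foliation.

In this paper, we answer the two questions for smooth data, in a setting that contains the costs of [16] and some nonseparable ones (Assumptions 1 and 2). Let $V$ be the principal's value over contracts of bounded sensitivity. Let $V_n$ be her value when pay depends only on output at $n$ equally spaced dates, while the agent still observes and acts continuously. We find constants $K_1,K_2\ge0$, explicit in terms of the value function, for which the following holds.

| Case | Optimal contract | $V-V_n$ |
|---|---|---|
| $K_1=K_2=0$ | function of terminal output | $0$ |
| $K_1=0<K_2$ | path dependent, continuous in the path | $\sim K_2T^2/n^2$ |
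| $K_1>0$ | has no version continuous in the path | $\sim K_1T/n$ |

Between observations, the agent's own optimization forces the incentive to be both a martingale and a gradient. The constant $K_2$ measures the drift of the optimal incentive, and $K_1$ measures its curl. A nonzero curl makes pay depend on the order in which the tasks succeed, through the Lévy areas of output.

We then classify the separable costs of [16] that are analytic with positive third derivative. For these costs aggregation holds only for a risk-neutral agent. For instance, with cost $(\lambda_1^3+\lambda_2^3)/3$ and any other agent allowed by Assumption 1, the loss has order $n^{-2}$ for the liquidation value $x_1+x_2$ and order $n^{-1}$ for $x_1+2x_2$.

Hellwig and Schmidt [9], Sadzik and Stacchetti [18], and Ekren and Nadtochiy [8] study limits of models in which the agent also acts in discrete time. Cetemen et al. [2] study an interim review of Brownian output. The role of Lévy area in our rate is modeled on the theorem of Clark and Cameron [4] on approximating a given stochastic differential equation (SDE). Here the approximation is itself a contract, and the agent responds to it. Our continuity criterion uses the method of Doss [7] and Sussmann [21].

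The expansions require many derivatives of the value function, so we first prove that it is $C^\infty$. That proof starts from the regularization and concavity arguments of [16]. It obtains continuity of the Hessian by an $L^2$ argument, as Li and Yu [15] do in proving classical solvability of linear-convex control problems.

Section 2 introduces the model, and Section 3 gives the regularity result. Section 4 computes the loss from $n$ observations. Section 5 describes the form of the optimal contract, and Section 6 treats separable costs. Section 7 concludes. The remaining proofs are in the appendices.

## 2 Model setup

Subsection 2.1 states the contracting problem, and Subsection 2.2 states the associated control problem.

### 2.1 Principal–agent problem

The output $X$ is the coordinate process on $C([0,T];\mathbb R^d)$, with its augmented filtration. Under $\mathbb P^0$ it is a Brownian motion started at $x_0$. An effort process $\lambda_t$ changes the measure so that
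$$dX_t=\lambda_t\,dt+dB_t,$$
where $B$ is a Brownian motion. A constant invertible volatility can be removed by a linear change of variables, which preserves separability if the volatility is diagonal.

Given a payment $\xi$ at time $T$, the agent maximizes $\mathbb E[U_A(\xi)-\int_0^Tc(\lambda_t)dt]$. The principal maximizes $\mathbb E[U_P(\ell(X_T)-\xi)]$ subject to giving the agent the value $y_0$. We write $u=U_A^{-1}$.

**Assumption 1.** The functions $u,U_P:\mathbb R\to\mathbb R$ and $\ell:\mathbb R^d\to\mathbb R$ are $C^\infty$, and:

1. $u$ is convex with $\inf u'>0$, $\ell$ is concave, and each derivative of $u$ and $\ell$ of positive order is bounded;
2. $U_P'>0\ge U_P''$, and $U_P^{(m)}/U_P'$ is bounded for each $m\ge2$;
3. either $u''>0$ everywhere or $U_P''<0$ everywhere.

Put $\mathbf x=(x,y)$ and $g(\mathbf x)=U_P(\ell(x)-u(y))$. Let $Q$ be the closed convex hull of the vectors $\nabla\ell(x)/u'(y)$. Then $Q$ is compact, $g$ is concave, and
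$$g_y<0,\qquad g_{yy}<0,\qquad g_x/|g_y|\in Q,\qquad |D^mg|\le C_m|g_y|\quad(m\ge1).\tag{1}$$

The cost $c$ is convex and lower semicontinuous, and equals $+\infty$ at infeasible efforts. Define
$$H(z)=\sup_{a}\{z\cdot a-c(a)\},\quad \lambda(z)=\nabla H(z),\quad k(z)=c(\lambda(z)),\quad S_q(z)=q\cdot\lambda(z)-k(z).$$
Thus $S_q(z)$ is the surplus generated by the incentive $z$ when output has price $q$.

**Assumption 2.** The function $H$ is finite and $C^1$. There is a closed convex set $\mathcal Z$ of allowed incentives, with nonempty interior, such that:

1. on $\operatorname{int}\mathcal Z$, $H$ is $C^\infty$, $D^2H>0$, and $D^2S_q<0$ for all $q\in Q$;
2. for $q\in Q$, $|\nabla S_q(z)|\to\infty$ as $z$ tends to a boundary point of $\mathcal Z$;
3. $S_q(z)/|z|\to-\infty$ as $|z|\to\infty$ in $\mathcal Z$, uniformly in $q\in Q$.

**Remark 1.** The costs of [16] are $c=\sum_ic_i(\lambda_i)$ on $[0,\infty)^d$, where $c_i(0)=c_i'(0)=c_i''(0)=0$ and, on $(0,\infty)$,
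$$c_i''>0,\qquad c_i'''\ge0,\qquad \log c_i'\text{ is concave},\qquad \log c_i'(a)=o(a)\text{ as }a\to\infty.\tag{2}$$
Suppose they are smooth on $(0,\infty)$ and that $\inf\partial_i\ell>0$ for all $i$. Then Assumption 2 holds with $\mathcal Z=[0,\infty)^d$. Indeed, at $z_i=c_i'(\lambda_i)$,
$$\partial_iS_q=\frac{q_i-c_i'}{c_i''},\qquad \partial_i^2S_q=-\frac{(c_i'')^2-c_i'c_i'''+q_ic_i'''}{(c_i'')^3}<0,$$
and $c_i'/c_i''\to\infty$ at infinity. Assumption 2 also holds, with $\mathcal Z=\mathbb R^d$, for every positive definite quadratic cost and for sufficiently small $C_c^\infty$ perturbations of its $H$.

### 2.2 The associated control problem

Following [5], we describe a contract by its sensitivity to output. Let $\mathcal A$ be the set of bounded progressively measurable processes $Z$ with values in $\mathcal Z$. The bound may depend on $Z$. Set
$$Y_t=y_0+\int_0^tZ_s\cdot dX_s-\int_0^tH(Z_s)\,ds,\qquad \xi=u(Y_T).$$
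Under this contract an effort $\lambda_t$ gives the agent $y_0+\mathbb E\int_0^T[Z_t\cdot\lambda_t-c(\lambda_t)-H(Z_t)]dt$. His unique best response is therefore $\lambda(Z_t)$. Under the resulting measure $\mathbb P^Z$, the state $\mathbf X=(X,Y)$ satisfies
$$dX_t=\lambda(Z_t)dt+dB_t,\qquad dY_t=k(Z_t)dt+Z_t\cdot dB_t.\tag{3}$$

Let $h=T/n$ and $t_j=jh$. Let $\mathcal A_n$ consist of those $Z\in\mathcal A$ for which $\xi$ is almost surely a Borel function of $(X_{t_1},\dots,X_{t_n})$. Define
$$J(Z)=\mathbb E^Z[g(\mathbf X_T)],\qquad V=\sup_{\mathcal A}J,\qquad V_n=\sup_{\mathcal A_n}J.$$
The HJB equation for $V$ is
$$\sup_{z\in\mathcal Z}L^zw=0,\qquad w(T,\cdot)=g,\tag{4}$$
where
$$L^z=\partial_t+\tfrac12\Delta_x+z\cdot\nabla_x\partial_y+\tfrac12|z|^2\partial_y^2+\lambda(z)\cdot\nabla_x+k(z)\partial_y.$$
Assumptions 1 and 2 are in force throughout. For functions of $(t,\mathbf x)$, the symbol $D$ denotes differentiation in $\mathbf x$.

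## 3 Regularity of $w$

**Theorem 3.1.** *Equation (4) has a solution $w\in C^\infty([0,T]\times\mathbb R^{d+1})$, concave in $\mathbf x$, with the following properties.*

*(i) The function $P=-w_y$ lies between positive multiples of $|g_y|$, and $q=w_x/P\in Q$. Each derivative of $w$ of positive order is bounded by a multiple of $P$.*

*(ii) The supremum in (4) is attained at a unique point $\zeta(t,\mathbf x)$. The map $\zeta$ takes values in a compact subset of $\operatorname{int}\mathcal Z$ and has bounded derivatives of all orders.*

*(iii) The function $w$ is the value function, and $V=w(0,x_0,y_0)$. The unique optimal contract $\xi^*$ is given by $Z_t^*=\zeta(t,X_t,Y_t^*)$.*

The proof is in Appendix A. Write $\mathcal D(t,\mathbf x,z)=-L^zw\ge0$. By Itô's formula,
$$V-J(Z)=\mathbb E^Z\int_0^T\mathcal D(t,\mathbf X_t,Z_t)\,dt.\tag{5}$$
Let $R=-D^2S_q(\zeta)$ and $A=PR-w_{yy}I$. The eigenvalues of $A$ are comparable to $P$. For $z$ in a fixed compact subset of $\operatorname{int}\mathcal Z$,
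$$\mathcal D=\tfrac12(z-\zeta)\cdot A(z-\zeta)+O(P|z-\zeta|^3).\tag{6}$$

Let $L=L^\zeta$, $\mathcal X_i=\partial_{x_i}+\zeta_i\partial_y$ and $\mathcal X=(\mathcal X_1,\dots,\mathcal X_d)$. The equation, its derivative and the first-order condition give
$$Lw=0,\qquad L(Dw)=0,\qquad \mathcal XP=P\nabla S_q(\zeta)=D^2H(\zeta)\,\mathcal Xw.\tag{7}$$
The curl $\Omega$ and the drift $\mu$ of the optimal incentive are defined by
$$M_{il}=\mathcal X_l\zeta_i,\qquad \Omega=M-M^\top,\qquad \mu=L\zeta.$$

Note that $[\mathcal X_l,\mathcal X_i]=\Omega_{il}\partial_y$. Put $\varpi=|\Omega|+|\mathcal X\Omega|$. Exchanging $i,l$ in $\mathcal X_r\mathcal X_l\zeta_i$ changes it by $\mathcal X_r\Omega_{il}$, and exchanging $l,r$ changes it by $\Omega_{lr}\partial_y\zeta_i$. Hence
$$\text{the tensor }\mathcal XM\text{ differs from its symmetrization by }O(\varpi).\tag{8}$$

We also use two nonnegative measures of concavity:
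$$\mathcal B_q(z,z')=S_q(z')+\nabla S_q(z')\cdot(z-z')-S_q(z),$$
$$\beta_t(\mathbf x',\mathbf x)=w(t,\mathbf x)+Dw(t,\mathbf x)\cdot(\mathbf x'-\mathbf x)-w(t,\mathbf x').$$

**Lemma 1.** *(i) Let $\mathbf X$ solve (3) from $(t,\mathbf x')$ with a bounded control $Z$. Let $\mathbf X^*$ be the optimal state from $(t,\mathbf x)$ driven by the same $B$, and let a star denote evaluation along it. For $s\in[t,T]$,*
$$\beta_t(\mathbf x',\mathbf x)+\mathbb E\int_t^s\mathcal D(r,\mathbf X_r,Z_r)dr=\mathbb E\beta_s(\mathbf X_s,\mathbf X^*_s)+\mathbb E\int_t^sP_r^*\mathcal B_{q_r^*}(Z_r,Z_r^*)dr.$$

*(ii) If $x'=x$ and $y'\ne y$, then $\beta_t(\mathbf x',\mathbf x)>0$.*

*(iii) For each $\eta>0$,*
$$|z-z'|+|\lambda(z)-\lambda(z')|\le\eta+C_\eta\mathcal B_q(z,z'),$$
*uniformly in $z\in\mathcal Z$, $q\in Q$ and $z'$ in a compact subset of $\operatorname{int}\mathcal Z$.*

## 4 The loss from $n$ observations

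Let $\alpha_i$ be the eigenvalues of $A$, and write $\Omega$ in a corresponding orthonormal eigenbasis. Define
$$\kappa_1=\frac14\sum_{i<l}\frac{\alpha_i\alpha_l}{\alpha_i+\alpha_l}\,\Omega_{il}^2,\qquad \kappa_2=\frac1{24}\,\mu\cdot A\mu,\qquad K_m=\mathbb E^{Z^*}\!\int_0^T\kappa_m(t,\mathbf X_t^*)\,dt.$$
Optimizing each pair of off-diagonal entries separately shows that
$$\kappa_1=\frac14\min_{\Sigma=\Sigma^\top}\operatorname{Tr}\big[(\Sigma-M)^\top A(\Sigma-M)\big]=\frac12\max_{N=-N^\top}\operatorname{Tr}\Big[N^\top M-\frac12N^\top A^{-1}N\Big].\tag{9}$$
The optimizers are bounded, and the optimal $\Sigma$ satisfies $|\Sigma-M|\le C|\Omega|$.

The following theorem is the main result of the paper.

**Theorem 4.1.** *Under Assumptions 1 and 2, as $n\to\infty$,*
$$V-V_n=K_1\frac Tn+o(n^{-1}).$$
*If $K_1=0$, which is always the case when $d=1$, then*
$$V-V_n=K_2\frac{T^2}{n^2}+o(n^{-2}).$$

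The lower bound must hold for contracts whose sensitivities grow arbitrarily fast with $n$. Two lemmas, proved in Appendix B, make this possible.

**Lemma 2.** *Let $Z\in\mathcal A_n$. On each period $[t_j,t_{j+1})$, $Z$ agrees almost everywhere with a continuous $\mathbb P^Z$-martingale satisfying $dZ=\Gamma\,dB$, where $\Gamma$ is symmetric.*

**Lemma 3.** *For every $\delta>0$ there is $\eta>0$ with the following property. Start (3) from $(t,\mathbf x)$, and let $0<s\le\min(\eta,T-t)$. If $Z$ is a bounded control whose mean is a constant $\bar z$ on $[t,t+s)$, and $|\bar z-\zeta(t,\mathbf x)|\ge\delta$, then*
$$\mathbb E\int_t^{t+s}\mathcal D\,dr\ge\eta sP(t,\mathbf x).$$

*Proof of Theorem 4.1.* Fix $\delta_0>0$ so that the closed $2\delta_0$-neighborhood of the range of $\zeta$ lies in $\operatorname{int}\mathcal Z$. For $Z\in\mathcal A_n$ put $e_t=Z_t-\zeta(t,\mathbf X_t)$. Within a period, and while $Z$ stays in the $\delta_0$-neighborhood of that range, Lemma 2 and Itô's formula give
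$$de=-\big(\mu+O(|e|)\big)dt+\big(\Gamma-M-\zeta_ye^\top\big)dB.\tag{10}$$
We proceed in four steps.

**Step 1: We construct a contract for one period.** Bars denote values at $(t_j,\mathbf X_{t_j})$. Let $\Sigma$ be the minimizer in (9) and $\mathsf T$ the symmetrization of $\mathcal XM$, both at this point. With $a=x-\bar x$, set
$$\psi(x)=(\bar\zeta+hv)\cdot a+\chi(a)\Big(\tfrac12\Sigma[a,a]+\tfrac16\mathsf T[a,a,a]\Big),$$
$$v_i=\tfrac12\bar\mu_i-(\Sigma\lambda(\bar\zeta))_i-\tfrac12\sum_l\mathsf T_{ill}.$$
Here $\chi$ is a fixed smooth cutoff equal to one near $0$. We rescale it to a small ball, so that $|\nabla\psi-\bar\zeta|\le\delta_0$ for small $h$. On the period, solve
$$\phi_t+\tfrac12\Delta\phi+H(\nabla\phi)=0\tag{11}$$
with terminal value $\psi$, and add a constant so that $\phi(t_j,\bar x)=\bar y$.

The maximum principle for directional derivatives gives $|\nabla\phi-\bar\zeta|\le\delta_0$. Standard semilinear estimates then bound every derivative of $\phi$ of positive order uniformly. Take $Z_t=\nabla\phi(t,X_t)$. Then $Y_t=\phi(t,X_t)$, so repeating the construction in every period defines an element of $\mathcal A_n$.

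We have $e_t=\mathsf e(t,X_t)$, where $\mathsf e=\nabla\phi-\zeta(t,x,\phi)$ has uniformly bounded derivatives and
$$\nabla\mathsf e=\nabla^2\phi-M-\zeta_y\mathsf e^\top.$$
At $(t_j,\bar x)$, the gradient of (11), the choice of $v$, and (8) give
$$\mathsf e=\tfrac h2\bar\mu+O(h^2),\qquad \nabla\mathsf e=\Sigma-\bar M+O(h),\qquad \nabla^2\mathsf e=O(\bar\varpi+h).$$
The diffusion coefficient in (10) equals $\nabla\mathsf e(t,X_t)$. Therefore, in every conditional $L^p$ norm with $p<\infty$,
$$e_{t_j+s}=(\Sigma-\bar M)(B_{t_j+s}-B_{t_j})+\bar\mu\big(\tfrac h2-s\big)+O(\bar\varpi h+h^{3/2}).\tag{12}$$
By (6), the conditional loss $\mathcal L_j=\mathbb E[\int_{t_j}^{t_{j+1}}\mathcal D\,dt\mid\mathcal F_{t_j}]$ satisfies both
$$\mathcal L_j\le\bar\kappa_1h^2+C\bar Ph^{5/2},\qquad \mathcal L_j\le\bar\kappa_2h^3+C\bar P\big(\bar\varpi^2h^2+\bar\varpi h^{5/2}+h^{7/2}\big).\tag{13}$$

**Step 2: We prove the upper bounds.** Drive $\mathbf X^*$ by the same Brownian motion as $\mathbf X$, and put $f(t)=\sup_{s\le t}\mathbb E|\mathbf X_s-\mathbf X_s^*|^4$. The usual SDE estimate gives
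$$f(t)\le C\int_0^t\big(f(s)+\mathbb E|e_s|^4\big)ds.$$
By (12), $f\le Ch^2$. Since $\kappa_m\le CP$ and all moments of $P(t,\mathbf X_t)$ are bounded uniformly in $n$, it follows that $h\sum_j\mathbb E\kappa_m(t_j,\mathbf X_{t_j})\to K_m$. Summing the first bound in (13) gives $V-V_n\le K_1h+o(h)$.

Suppose $K_1=0$. Then the process $\Omega(t,\mathbf X^*_t)$ vanishes, and so does its diffusion coefficient $\mathcal X\Omega(t,\mathbf X_t^*)$. Hence $\varpi(t,\mathbf X_t)\le C|\mathbf X_t-\mathbf X_t^*|$. Now (12) gives $\mathbb E|e_s|^4\le C(h^2f(s)+h^4)$, so $f\le Ch^4$. The errors in the second bound of (13) sum to $O(h^{5/2})$. Thus $V-V_n\le K_2h^2+o(h^2)$.

**Step 3: We bound the loss of every contract in one period.** Let $m\in\{1,2\}$ and $\eta>0$. We claim that for all large $n$, all $Z\in\mathcal A_n$ and all $j$,
$$\mathcal L_j\ge h^{m+1}(\kappa_m-\eta P)^+(t_j,\mathbf X_{t_j}).\tag{14}$$

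Condition on $\mathcal F_{t_j}$, measure time and $B$ from $t_j$, and divide $w$ by $\bar P$. We may assume $\mathcal L_j\le Ch^{m+1}$. Fix a small $\delta<\delta_0$. Below, $O(\cdot)$ is uniform in $\delta$, and $o(\cdot)$ refers to $h\to0$ with $\delta$ fixed. Both are uniform in the contract and the initial state.

Let $h'=(1-\delta)h$ and
$$\tau=\inf\{t:|e_t|\ge\delta\text{ or }|\mathbf X_t-\mathbf X_0|\ge\delta\}\wedge h'.$$
By Lemma 2, the conditional mean of $Z$ after $\tau$ is $Z_\tau$. Applying Lemma 3 conditionally on $[\tau,h]$ gives $\mathbb P(|e_\tau|\ge\delta)\le C_\delta\mathcal L_j/h$. In particular $|e_0|<\delta$ for small $h$. Before $\tau$ the coefficients of (3) are bounded, so the other exit has probability at most $C_\delta h^2$. Therefore
$$p:=\mathbb P(\tau<h')\le C_\delta h^m.$$

Before $\tau$, equations (6) and (10) become
$$\mathcal D\ge(1-C\delta)\tfrac12e\cdot\bar Ae,\qquad de=-(\bar\mu+O(\delta))dt+(\Gamma-\bar M+O(\delta))dB.$$
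Let $\hat e_t=e_{t\wedge\tau}$, so that $|\hat e|\le\delta$. For any square-integrable process $\pi$, completing the square gives
$$\frac12\mathbb E\int_0^\tau e\cdot\bar Ae\,dt\ge-\mathbb E\int_0^{h'}\Big(\hat e\cdot\pi+\frac12\pi\cdot\bar A^{-1}\pi\Big)dt-\delta\,\mathbb E\Big[\mathbf 1_{\{\tau<h'\}}\int_0^{h'}|\pi|dt\Big].\tag{15}$$

For $m=1$, take $\pi_t=NB_t$, where $N$ is the maximizer in (9). Since $\Gamma$ is symmetric, $\operatorname{Tr}(N^\top\Gamma)=0$. The product rule gives
$$\mathbb E[\hat e_t\cdot NB_t]=-t\operatorname{Tr}(N^\top\bar M)+O(\delta h)+o(h).$$
By Hölder's inequality, the last term of (15) is $O(p^{3/4}h^{3/2})=o(h^2)$. The right side of (15) is therefore $\bar\kappa_1h'^2+O(\delta h^2)+o(h^2)$.

For $m=2$, take $\pi_t=\bar A\bar\mu\,(t-h'/2)$. Then $\int_0^{h'}\pi\,dt=0$ and
$$\mathbb E\hat e_t=e_0-t\bar\mu+O(\delta h)+o(h).$$
The last term of (15) is $O(ph^2)=o(h^3)$. The right side of (15) is therefore $\bar\kappa_2h'^3+O(\delta h^3)+o(h^3)$.

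Choosing first $\delta$ and then $h$ small proves (14).

**Step 4: We prove the lower bounds.** Choose $Z\in\mathcal A_n$ with $J(Z)\ge V_n-h^3$, and couple $\mathbf X^*$ to $\mathbf X$ as before. The law of $\mathbf X^*$ does not depend on $n$. By Step 2 and Lemma 1(i),
$$\sup_t\mathbb E\beta_t(\mathbf X_t,\mathbf X_t^*)\to0,\qquad \mathbb E\int_0^TP^*\mathcal B_{q^*}(Z,Z^*)dt\to0.$$
Lemma 1(iii) then gives $\sup_t|X_t-X_t^*|\to0$ in probability.

Fix $\varepsilon>0$ and a compact set of points $(t,\mathbf x)$. By Lemma 1(ii), continuity and convexity of $\beta_t(\cdot,\mathbf x)$, there is $\varepsilon'>0$ such that $\beta_t(\mathbf x',\mathbf x)\ge\varepsilon'$ whenever $|x'-x|\le\varepsilon'$ and $|y'-y|\ge\varepsilon$. Hence $\sup_t\mathbb P(|\mathbf X_t-\mathbf X_t^*|>\varepsilon)\to0$ for every $\varepsilon>0$.

Let $f$ be continuous and compactly supported, with $0\le f\le(\kappa_m-\eta P)^+$. By (5) and (14),
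$$\liminf_{n}h^{-m}(V-V_n)\ge\lim_nh\sum_j\mathbb Ef(t_j,\mathbf X_{t_j})=\mathbb E\int_0^Tf(t,\mathbf X_t^*)dt.$$
Let $f$ increase to $(\kappa_m-\eta P)^+$, and then let $\eta\downarrow0$. The right side tends to $K_m$. ∎

## 5 Form of the optimal contract

The same two constants determine how the payment depends on the path.

**Theorem 5.1.** *Under Assumptions 1 and 2:*

*(i) $K_1=0$ if and only if $\xi^*$ is almost surely equal to a function of $X$ that is continuous for the uniform norm. In that case the system $\nabla\phi=\zeta(T,x,\phi)$ has a smooth solution on $\mathbb R^d$.*

*(ii) The following are equivalent: $K_1=K_2=0$; $\xi^*$ is a function of $X_T$; $V_n=V$ for some $n$. In that case $Y_t^*=\phi(t,X_t)$ for a smooth function $\phi$ on $(0,T]\times\mathbb R^d$.*

Thus, if one observation is not enough to reach $V$, no finite number of equally spaced observations is enough. The proof is in Appendix C.

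## 6 Separable effort costs

For a separable cost, $H(z)=\sum_iH_i(z_i)$, and $H_i''$ is the responsiveness of effort on task $i$ to its incentive. Call $b\in(0,\infty)^d$ *balanced* if
$$H_1''(\theta b_1)=\dots=H_d''(\theta b_d)\qquad\text{for all }\theta>0.$$

**Theorem 6.1.** *Let Assumptions 1 and 2 hold, with $\inf\partial_i\ell>0$ for all $i$. The following statements hold for every $T$, $x_0$ and $y_0$.*

*(i) If $U_A$ is affine, then $K_1=K_2=0$.*

*(ii) Suppose $U_A$ is not affine. Let $c$ and $\mathcal Z=[0,\infty)^d$ be as in Remark 1, with each $c_i$ real analytic and $c_i'''>0$ on $(0,\infty)$. If $\ell(x)=f(b\cdot x)$ for some $f$ and some balanced $b$, then $K_1=0<K_2$. Otherwise $K_1>0$.*

*(iii) Suppose $U_A$ is not affine, $c=\frac12\sum_ia_i\lambda_i^2$ on $\mathbb R^d$, and $\mathcal Z=\mathbb R^d$. If the $a_i$ are all equal, then $K_1=K_2=0$. Otherwise $K_1>0$.*

The proof is in Appendix D. Part (i) is the classical sale of the firm to the agent, and the first half of (iii) is the aggregation result of [3, 6]. The other statements show that, for these costs, there are no further cases of aggregation.

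**Remark 2.** For $c_i(\lambda_i)=a_i\lambda_i^{p_i}/p_i$ with $p_i>2$, a vector $b$ is balanced exactly when the $p_i$ have a common value $p$ and $a_ib_i^{p-2}$ does not depend on $i$. Suppose the agent is not risk neutral. With one task, the loss then always has order $n^{-2}$. With two distinct exponents, it always has order $n^{-1}$.

## 7 Conclusion

In the smooth concave model studied here, the curl and the drift of the optimal incentive determine both the form of the optimal contract and the value of frequent observation. For the analytic separable costs of Theorem 6.1(ii), terminal output suffices only when the agent is risk neutral. For any other agent, the optimal contract is discontinuous in the output path unless the problem reduces to one balanced index. The proofs use concavity and an interior optimal incentive, so they do not cover limited liability or control of the volatility.

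# Appendices

## A Proof of Theorem 3.1

**Step 1: We regularize the problem.** Restrict $Z$ to a compact convex set $\mathcal Z_0\subset\operatorname{int}\mathcal Z$. Add $\sqrt\epsilon\,dB^0$ to $dY$ in (3), where $B^0$ is an independent scalar Brownian motion and $0<\epsilon\le1$. Until Step 4, the symbols $w,P,\zeta,L,A$ refer to this problem.

Its Bellman equation is uniformly parabolic, with bounded coefficients that do not depend on $(t,\mathbf x)$. By the Evans–Krylov theorem, the value function is a classical solution with local $C^{2+\alpha}$ estimates up to $t=T$; see [14, Theorem 6.4.4] and its application in [16, Theorem 3.1]. An SDE with bounded Borel, uniformly nondegenerate coefficients has a weak solution [13, Section 2.6]. A Borel maximizer therefore gives an optimal state $\mathbf X$.

Average two initial states and two controls. The resulting terminal state is the average of the two terminal states plus a vector $\Delta$. Concavity of $S_q$ gives $(q,-1)\cdot\Delta\ge0$ for every $q\in Q$. By (1), $g$ is nondecreasing in the direction $\Delta$. Since $g$ is concave, so is $w$.

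Using the optimal control from a shifted state gives $w(t,\mathbf x+a)\ge\mathbb Eg(\mathbf X_T+a)$, with equality at $a=0$. Hence
$$Dw=\mathbb E\,Dg(\mathbf X_T),\qquad 0\ge D^2w\ge\mathbb E\,D^2g(\mathbf X_T).$$
Thus $P>0$, $q\in Q$ and $|D^2w|\le CP$, with $C$ independent of $\mathcal Z_0$ and $\epsilon$.

After division by $P$, the control-dependent part of the equation is
$$S_q(z)+a\cdot z-\tfrac12a_0|z|^2,\qquad q\in Q,\quad |a|\le C,\quad 0\le a_0\le C.$$
By Assumption 2, this function has a unique maximizer over $\mathcal Z$. The maximizer is interior, because a closed concave function whose gradient blows up at the boundary has no supergradient there [17, Theorem 26.1]. The maximizers form a compact set, and we fix $\mathcal Z_0$ to contain it in its interior. By the implicit function theorem, they depend smoothly on $(q,a,a_0)$. From now on constants are independent of $\epsilon$ unless indicated. Since $\log|g_y|$ is Lipschitz, $P$ is comparable to $|g_y|$.

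Write the equation as $w_t+F(\mathcal Jw)=0$, where $\mathcal Jw=(Dw,D^2w)$. On the convex cone of arguments just described, $F$ is smooth and homogeneous of degree one. The functions
$$\big(w(t,\mathbf x_1+\cdot)-g(\mathbf x_1)\big)/|g_y(\mathbf x_1)|$$
solve this equation and are locally bounded uniformly in $\mathbf x_1$. By the Evans–Krylov and Schauder estimates, $w$ is smooth and each tensor $W_m=D^mw/P$ is bounded. For $m\ge3$ these bounds may depend on $\epsilon$.

Define $\mathcal Gf=\nabla_z(L^zf)|_{z=\zeta}=\mathcal Xf_y+D^2H(\zeta)\mathcal Xf$. Differentiating in a direction $a\in\mathbb R^{d+1}$ gives
$$\partial_a\zeta=A^{-1}\mathcal Gw_a,\qquad Lw_a=0,\qquad Lw_{aa}=-\partial_a\zeta\cdot A\,\partial_a\zeta.\tag{16}$$
Also $F''[\mathcal Jf,\mathcal Jf']=\mathcal Gf\cdot A^{-1}\mathcal Gf'$. The proofs of Lemma 1(i) and (iii) in Appendix B apply to this smooth problem without change.

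**Step 2: We show that $W_2$ is uniformly continuous, uniformly in $\epsilon$.** Along the optimal state, $dP/P=\gamma\cdot d\bar B$, where $\bar B=(B,B^0)$ and $\gamma=(\gamma^B,\gamma^0)$ is bounded. Let $\mathsf b=(\lambda,k)$, and let $e_y$ be the last coordinate vector. For a square-integrable adapted control $v$, solve
$$d\Xi=\Big(\mathsf b'(\zeta)v+\tfrac12(\gamma^B\cdot v)e_y-\tfrac18|\gamma|^2\Xi\Big)ds+\tfrac12\Xi\,\gamma\cdot d\bar B+e_y\,v\cdot dB,\qquad \Xi_t=a.\tag{17}$$
This is the linearization of (3), with state and control multiplied by $(P_s/P_t)^{1/2}$. By (16), the drift of $W_2[\Xi,\Xi]$ is
$$v\cdot Rv-P^{-1}(v-D\zeta\,\Xi)\cdot A(v-D\zeta\,\Xi).$$
The feedback $v=D\zeta\,\Xi$ is admissible because $D\zeta$ is bounded for fixed $\epsilon$. Therefore
$$-W_2(t,\mathbf x)[a,a]=\min_v\mathbb E\Big[G[\Xi_T,\Xi_T]+\int_t^Tv\cdot Rv\,ds\Big],\qquad G=\frac{D^2g}{g_y}(\mathbf X_T)\ge0.\tag{18}$$

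Take any sequence $(\epsilon_n,t_n,\mathbf x_n)$. Translate each problem to start at time $0$ from the origin, with horizon $T_n=T-t_n$ and payoff
$$g_n=\big(g(\mathbf x_n+\cdot)-g(\mathbf x_n)\big)/|g_y(\mathbf x_n)|.$$
By (1), along a subsequence $\epsilon_n$ and $T_n$ converge and $g_n$ converges in $C^2_{loc}$. We claim that whenever these data converge, the values (18) converge.

Realize all the problems with the same $\bar B$ on $[0,T]$. Extend their optimal controls $Z^n$ by a fixed constant after $T_n$. By exponential moment bounds, the objectives converge uniformly over $\mathcal Z_0$-valued controls. Thus $Z^m$ is nearly optimal in problem $n$ when $m,n$ are large. By Lemma 1(i), (iii) and the uniform moment bounds on $1/P^n$, the sequence $Z^n$ is Cauchy in measure.

Consequently the terminal states converge in $L^2$, and so do the vectors $Dg_n(\mathbf X^n_{T_n})$. These vectors are the terminal values of the martingales $Dw^n$. Hence those martingales and their integrands converge in $L^2$, and the limit of $P^n$ is positive. It follows that $G^n$, $R^n$ and the coefficients of (17) converge in measure, and they are uniformly bounded. After $T_n$ we take the coefficients to be zero and $R^n=I$.

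The $L^2$ stability estimates for linear SDEs and linear backward SDEs, together with dominated convergence, show that the maps $(a,v)\mapsto\Xi_T$ and their adjoints converge strongly. So the functional in (18) has the form
$$\langle\mathsf A_nv,v\rangle+2\langle\mathsf f_n,v\rangle+\mathsf c_n,$$
where $\mathsf f_n$ and $\mathsf c_n$ converge, and the bounded, uniformly coercive operators $\mathsf A_n$ converge strongly. Their inverses also converge strongly. Hence the minimum $\mathsf c_n-\langle\mathsf f_n,\mathsf A_n^{-1}\mathsf f_n\rangle$ converges, which proves the claim.

If $|\mathbf x_n'-\mathbf x_n|\to0$, the corresponding normalized payoffs have the same limit. Interleaving the two sequences shows that $W_2$ has a spatial modulus of continuity independent of $\epsilon$ and $t$. Finally, $|w_t|\le C|g_y|$. Approximating $Dw$ and $D^2w$ by spatial difference quotients therefore gives a uniform modulus in time as well.

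**Step 3: We bound all higher derivatives.** Let $\tilde Lf=P^{-1}L(Pf)$. This operator differs from $L$ by a bounded drift. Write $\tilde{\mathbb E}$ for expectation under its diffusion. By (16), $|D\zeta|^2\le-C\tilde L\operatorname{Tr}W_2$. Step 2 therefore gives
$$\sup_{\epsilon,t,\mathbf x}\tilde{\mathbb E}_{t,\mathbf x}\int_t^{(t+s)\wedge T}|D\zeta|^2dr\longrightarrow0\qquad(s\to0).\tag{19}$$

We use Khasminskii's argument. Suppose $f\ge0$ is bounded and $\tilde Lf\ge-\rho f$, where $\rho\ge0$ and $\tilde{\mathbb E}\int\rho\,dr\le\frac12$ over every time interval of length $s_0$. By Itô's formula, the supremum of $f$ on such an interval is at most twice its supremum at the right endpoint. Hence $\sup f\le2^{\lceil T/s_0\rceil}\sup f(T,\cdot)$.

We apply this to $f_m=1+|W_m|^2$, using
$$\tilde Lf_m\ge2W_m\cdot\tilde LW_m+|\mathcal XW_m|^2,\qquad |\mathcal GD^{m-1}w|\le CP\big(|\mathcal XW_m|+|W_m|\big).$$
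Differentiating $Lw_{ab}=-\mathcal Gw_a\cdot A^{-1}\mathcal Gw_b$ once more gives
$$|\tilde LW_3|\le C|D\zeta|\big(|\mathcal XW_3|+|W_3|\big)+C|D\zeta|^2(1+|W_3|).$$
Consequently
$$\tilde Lf_3\ge\tfrac12|\mathcal XW_3|^2-C(1+|D\zeta|^2)f_3.$$
By (19), $W_3$ and $D\zeta$ are bounded uniformly in $\epsilon$. The same inequality then bounds $\tilde{\mathbb E}\int_t^T|\mathcal XW_3|^2dr$.

For $m\ge4$, $LD^mw$ is a linear combination of terms
$$F^{(r)}[\mathcal JD^{j_1}w,\dots,\mathcal JD^{j_r}w],\qquad r\ge2,\quad j_i\ge1,\quad\textstyle\sum j_i=m,$$
where $|F^{(r)}|\le CP^{1-r}$. Assume the lower-order tensors $W_j$ are uniformly bounded. The terms are of three kinds.

- Terms with indices $(1,m-1)$ are at most $CP(|\mathcal XW_m|+|W_m|)$.
- When $m=4$, terms with indices $(2,2)$ are at most $CP(1+|\mathcal XW_3|)^2\le CP(1+|\mathcal XW_3|)(1+|W_4|)$.
- Every other term contains at most one derivative of order $m$ and none of higher order, so it is at most $CP(1+|W_m|)$.

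Thus $\tilde Lf_m\ge-C(1+|\mathcal XW_3|)f_m$. Since $\tilde{\mathbb E}\int_t^{t+s}|\mathcal XW_3|dr\le C\sqrt s$, induction bounds every $W_m$ uniformly in $\epsilon$. The equation then bounds the time derivatives.

**Step 4: We remove the noise.** By Arzelà–Ascoli, a subsequence converges in $C^\infty_{loc}$ to a solution of (4) satisfying (i) and (ii). Itô's formula gives (5) from every initial point. The loss vanishes exactly when $Z=\zeta(t,X,Y)$. The equation $dY=\zeta\cdot dX-H(\zeta)dt$ has Lipschitz coefficients, so it has a unique solution, adapted to $X$. This proves (iii). ∎

## B Proofs of Lemmas 1–3

*Proof of Lemma 1.* (i) By (7), $Dw(r,\mathbf X_r^*)$ is a martingale. The drift of $Dw(r,\mathbf X^*_r)\cdot(\mathbf X_r-\mathbf X_r^*)$ is
$$P^*\big(S_{q^*}(Z)-S_{q^*}(Z^*)\big)-(\mathcal XP)^*\cdot(Z-Z^*)=-P^*\mathcal B_{q^*}(Z,Z^*).$$
The drifts of $w(r,\mathbf X^*_r)$ and $w(r,\mathbf X_r)$ are $0$ and $-\mathcal D$. Taking expectations proves the identity.

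(ii) Suppose $\beta_t(\mathbf x',\mathbf x)=0$. Apply (i) with $s=T$ and with $Z$ optimal from $\mathbf x'$. Then $Z=Z^*$, so $\mathbf X_T-\mathbf X_T^*=(0,y'-y)$. Also $\beta_T(\mathbf X_T,\mathbf X_T^*)=0$. Since $g_{yy}<0$, we get $y'=y$.

(iii) Finiteness of $H$ gives $-S_q(z)\ge|\lambda(z)|-C$. Together with Assumption 2(3), this proves the bound for large $|z|$. For bounded $z$ it follows by compactness, since $\mathcal B_q(z,z')$ is continuous and vanishes only at $z=z'$. ∎

*Proof of Lemma 2.* Write $Y_T=\Phi(X_{t_1},\dots,X_{t_n})$. Since $Z$ is bounded, we may replace $H$ by a compactly supported $C^1$ function that agrees with it near the range of $Z$. Choose smooth compactly supported functions $H^m\to H$ in $C^1$ and $\Phi^m\to\Phi$ in $L^2(\mathbb P^0)$. Let $(Y^m,Z^m)$ solve the backward SDE with these data. Stability of Lipschitz backward SDEs gives $Z^m\to Z$ in $L^2(dt\otimes\mathbb P^0)$.

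By backward induction over the periods, $Z_t^m=\nabla\phi^m(t,X_t)$. Here $\phi^m$ is a smooth solution of (11) with $H^m$, has bounded derivatives, and depends on earlier observations as parameters. Differentiating that equation gives
$$dZ^m=\nabla^2\phi^m\,dB^m,\qquad B^m=X-x_0-\int\nabla H^m(Z^m)dt.$$
Let $\mathcal E^m$ be the Girsanov density process that makes $B^m$ a Brownian motion. The Hessian is symmetric, so on each period
$$\mathcal E^mZ^m\qquad\text{and}\qquad\mathcal E^m\big(Z^m_iB_l^m-Z_l^mB_i^m\big)$$
are $\mathbb P^0$-martingales.

The variables $\mathcal E_t^m$ and $B_t^m$ converge in every $L^p$ with $p<\infty$. Along a subsequence, both displayed processes therefore converge in $L^1$ for almost every $t$. So $Z$ and $Z_iB_l-Z_lB_i$ agree almost everywhere with $\mathbb P^Z$-martingales on each period. Martingale representation gives $dZ=\Gamma\,dB$, and the second martingale gives $\Gamma_{il}=\Gamma_{li}$. ∎

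*Proof of Lemma 3.* Suppose the lemma fails. Then there is a sequence of examples with $s\to0$ whose losses $\mathcal L$ satisfy $\mathcal L/(sP(t,\mathbf x))\to0$. Put $q'=q(t+s,\mathbf x)$. Concavity of $w$ gives
$$w(t,\mathbf x)-\mathcal L=\mathbb Ew(t+s,\mathbf X_{t+s})\le w(t+s,\mathbf x)+P(t+s,\mathbf x)\,\mathbb E\int_t^{t+s}S_{q'}(Z_r)dr.$$
Hence $s^{-1}\mathbb E\int_t^{t+s}(-S_{q'}(Z_r))dr\le C$. By Assumption 2(3), the controls are uniformly integrable under the probability measures $s^{-1}dr\otimes\mathbb P$.

Under these measures, $P^*/P(t,\mathbf x)\to1$ and $Z^*-\zeta(t,\mathbf x)\to0$ in probability. Lemma 1(i) and (iii) give $Z-Z^*\to0$ in probability. Therefore $\bar z-\zeta(t,\mathbf x)\to0$, a contradiction. ∎

## C Proof of Theorem 5.1

In Stratonovich form, $dY^*=\zeta\circ dX+\zeta^0dt$, where $\zeta^0=-H(\zeta)-\frac12\operatorname{Tr}M$. Put $\mathcal X_0=\partial_t+\zeta^0\partial_y$ and $\Theta=\mathcal X_0\zeta-\mathcal X\zeta^0$. Then
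$$L=\mathcal X_0+\tfrac12\sum_{i=1}^d\mathcal X_i^2+\lambda(\zeta)\cdot\mathcal X,\qquad \Theta_i=\mathcal X_0\zeta_i+\sum_l\Big(\lambda_lM_{li}+\tfrac12\mathcal X_iM_{ll}\Big).$$
By (8), $|\Theta-\mu|\le C\varpi$.

The *lift* of a piecewise smooth path $\omega$ from $x_0$ is the solution $y^\omega$ of $\dot y=\zeta\cdot\dot\omega+\zeta^0$ from $y_0$. The coefficients are smooth and bounded with bounded derivatives. The support theorem [20] therefore says that the support of the law of $(X,Y^*)$ is the uniform closure of the pairs $(\omega,y^\omega)$. Hence $K_1=0$ exactly when $\Omega$ vanishes along all lifts, and $K_2=0$ exactly when $\mu$ does.

Vary $\omega$ in a direction $v$ with $v_0=0$, and set $\eta=\partial_ry^{\omega+rv}|_{r=0}-\zeta\cdot v$. Differentiating the equation of the lift gives
$$\dot\eta=(\zeta_y\cdot\dot\omega+\zeta_y^0)\eta+\dot\omega\cdot\Omega v-\Theta\cdot v,\qquad\eta_0=0.\tag{20}$$
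A *frozen lift* at time $t$ solves $\dot y=\zeta(t,\omega,y)\cdot\dot\omega$ with $t$ held fixed. It is the limit of lifts of the same path traversed ever faster near time $t$. For frozen lifts, (20) holds without $\zeta^0$ and $\Theta$.

**Proof of (i).** Suppose $K_1=0$. For $t>0$, let $\mathcal S_t$ be the closure of the set of points $(\omega_t,y_t^\omega)$. This set contains $\mathbf X_t^*$ and is invariant under frozen lifts. Moreover $\Omega(t,\cdot)=0$ on it.

Let $\Phi(t,x,r)$ be the final height of the frozen lift of the segment from $x_0$ to $x$, started at height $r$. It is smooth, and it is a diffeomorphism of $\mathbb R$ in $r$. If the graph of $\Phi(t,\cdot,r)$ meets $\mathcal S_t$, it lies in $\mathcal S_t$, and (20) gives $\nabla\Phi=\zeta(t,x,\Phi)$. Taking $t=T$ gives the asserted solution on $\mathbb R^d$.

Define $r_t$ by $Y_t^*=\Phi(t,X_t,r_t)$. In the Stratonovich differential of $r_t$, the integrand against $dX$ vanishes identically. Thus
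$$\dot r_t=\frac{\zeta^0(t,X_t,\Phi)-\Phi_t}{\Phi_r},\qquad r_0=y_0,$$
where $\Phi$ and its derivatives are evaluated at $(t,X_t,r_t)$. For bounded $x$, the right side is bounded and Lipschitz in $(x,r)$. Hence $Y_T^*$ is a continuous function of $X$.

Conversely, suppose $Y_T^*=F(X)$ almost surely, with $F$ continuous. Then $y_T^\omega=F(\omega)$ for every piecewise smooth $\omega$. If $K_1>0$, choose $\omega$, $t\in(0,T)$ and $i,l$ with $\Omega_{il}(t,\omega_t,y_t^\omega)\ne0$.

Consider $N$ successive square loops of side $N^{-1/2}$ in the $(i,l)$-plane. By the commutator formula for flows, the endpoint of their frozen lift converges to the time-one image under the flow of $\pm\Omega_{il}\partial_y$. This is a height $y'\ne y_t^\omega$.

Add these loops to $\omega$ on a sufficiently short interval after $t$. The resulting paths converge uniformly to $\omega$. Their lifts at time $T$ converge to the value of the lift of $\omega$ restarted from $y'$ at time $t$. By uniqueness for the differential equation, this value differs from $y_T^\omega$. This contradicts the continuity of $F$.

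**Proof of (ii).** Suppose $K_1=K_2=0$. As in Step 2 of Section 4, $\varpi$ vanishes along $\mathbf X^*$. Hence $\Omega$ and $\Theta$ vanish along all lifts, and (20) gives $\eta=0$. Interpolating linearly between paths shows that $y_t^\omega$ depends only on $(t,\omega_t)$.

Write $y_t^\omega=\phi(t,\omega_t)$. Lifting straight paths shows that $\phi$ is smooth for $t>0$. The equation of the lifts gives
$$\nabla\phi=\zeta(t,x,\phi),\qquad\phi_t=\zeta^0(t,x,\phi).\tag{21}$$
By the support theorem, $Y_t^*=\phi(t,X_t)$.

If $\xi^*$ is a function of $X_T$, then $V_1=V$. Finally, if $V_n=V$, then $V_{mn}=V$ for all $m$, and Theorem 4.1 gives $K_1=K_2=0$. ∎

## D Proof of Theorem 6.1

**Step 1: We treat the known cases of aggregation.** Suppose $u'$ is constant. The maximizer of $S_q$ is interior and $\nabla S_q(z)=D^2H(z)(q-z)$, so $Q\subset\operatorname{int}\mathcal Z$. Solve (11) on $[0,T]$ with terminal value $\ell/u'$. Its gradient stays in $Q$.

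Under every contract, $\phi(t,X_t)-Y_t$ is a supermartingale, and it is constant when $Z=\nabla\phi$. By Jensen's inequality the latter contract is optimal. It is a function of $X_T$, which proves (i).

If $c=\frac a2|\lambda|^2$, then (7) shows that $aP-w$ is constant along $\mathbf X^*$. At time $T$ this function is strictly increasing in $y$. So $Y_T^*$ is a function of $X_T$, which proves the first half of (iii).

From now on $u$ is not affine, and $c$ is as in (ii) or (iii).

**Step 2: We study the terminal system.** Let $\nabla\phi=\zeta(T,x,\phi)$ on $\mathbb R^d$. Put $s=\ell-u(\phi)$ and $\varrho=-U_P''(s)/U_P'(s)$. The first-order condition in (7) reads
$$\partial_i\ell=\partial_i\phi\left(u'(\phi)+\frac{u''(\phi)}{H_i''(\partial_i\phi)+\varrho\,u'(\phi)}\right).\tag{22}$$
Thus $\partial_i\phi$ lies between positive constants, and $0\le\partial_is\le C\,\partial_i(u'(\phi))$. Since $u'$ is bounded, integrating along coordinate lines shows that $s$ is bounded.

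We also record the following observation.

> (O) Suppose (22) holds with $\ell=f(b\cdot x)$ and $\phi=\varphi(b\cdot x)$, where $b\in(0,\infty)^d$. Then $\{u''(\varphi)>0\}$ is nonempty, and $\varphi'$ is nonconstant on each of its components.

The set is nonempty because $\varphi$ is onto $\mathbb R$. The function $u''$ is integrable and Lipschitz, so $u''(\varphi)\to0$ at both ends of a component, finite or infinite. If $\varphi'$ were constant there, (22) would give the same limit of $f'/u'(\varphi)$ at both ends. But this ratio is strictly decreasing on the component.

**Step 3: We derive the consequences of $K_1=0$.** Let $d\ge2$ and $K_1=0$. Theorem 5.1(i) provides a function $\phi$ as in Step 2.

The set $\{\ell=0\}$ is the graph $x_d=\gamma(x')$ of a smooth convex Lipschitz function. Let $\gamma_\infty(v)=\lim_n\gamma(nv)/n$, and choose a point $v$ where $\gamma_\infty$ is differentiable. When finite convex functions converge, their gradients converge along any sequence tending to a differentiability point of the limit [17, Theorem 24.5]. Hence $\nabla\gamma(nv+\cdot)\to\nabla\gamma_\infty(v)$ locally uniformly. Put
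$$x_n=(nv,\gamma(nv)),\qquad b=(-\nabla\gamma_\infty(v),1)\in(0,\infty)^d.$$

Since $s$ is bounded, so is $\phi(x_n)$. Along a subsequence, the translates of $\ell$, $\phi$ and $\zeta(T,\cdot)$ by $x_n$ converge smoothly on compact sets to $\tilde\ell$, $\tilde\phi$ and $\tilde\zeta$. The concave function $\tilde\ell$ vanishes on $b^\perp$, so it depends only on $b\cdot x$. The right side of (22) is strictly increasing in $\partial_i\phi>0$, so this equation determines $\tilde\zeta$ from $\tilde\ell$ and $\nabla\tilde\ell$. Hence $\tilde\zeta$ is also invariant under translations in $b^\perp$.

The translates $\tilde\phi(\cdot+a)$ with $a\in b^\perp$ all solve $\nabla\phi=\tilde\zeta(x,\phi)$. Two solutions that agree at a point agree everywhere, so these translates are totally ordered. They are locally bounded because $\tilde\ell-u(\tilde\phi)$ is bounded. Their supremum is therefore a solution, and it has the form $\varphi(b\cdot x)$.

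Apply (22) to this solution and divide by $b_i$. Wherever $u''(\varphi)>0$, the number $H_i''(\varphi'b_i)$ does not depend on $i$. For quadratic costs this forces the $a_i$ to be equal, which completes (iii).

In case (ii), observation (O) shows that $H_i''(\theta b_i)$ is independent of $i$ for $\theta$ in an interval. By analyticity, $b$ is balanced. Each $H_i''$ is strictly decreasing, so there is at most one balanced vector with last coordinate $1$. Thus $\nabla\gamma_\infty$ is almost everywhere constant and $\gamma_\infty$ is linear. The convex function $\gamma-\gamma_\infty$ is bounded above by $\gamma(0)$, so it is constant. Therefore $\{\ell=0\}$ is a hyperplane normal to $b$, and $\ell=f(b\cdot x)$.

**Step 4: We treat the balanced case.** Let $\ell=f(b\cdot x)$, with $b$ balanced and $|b|=1$. The value function depends on $x$ only through $\rho=b\cdot x$. At $z=\theta b$, the $d$ first-order conditions coincide after division by $b_i$. Choosing $\theta=\zeta_1/b_1$ satisfies all of them, so $\zeta=\theta(t,\rho,y)b$. Hence $M$ is a multiple of $bb^\top$, and $K_1=0$.

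Suppose also that $K_2=0$. Restrict $\theta$, $w$ and $P$ to the graph of the function $\phi$ in (21), keeping the same names. They are smooth functions of $(t,\rho)$ and are annihilated by
$$\Lambda=\partial_t+\tfrac12\partial_\rho^2+l(\theta)\partial_\rho,\qquad l(\theta)=b\cdot\lambda(\theta b).$$
Here $l'(\theta)=H_1''(\theta b_1)>0$ and $l''<0$.

Put $m=w_\rho$. By (7), $P_\rho=l'(\theta)m$. Both $m$ and $P_\rho$ are annihilated by $\Lambda+l'(\theta)\theta_\rho$. Comparing the two equations gives
$$\theta_\rho\big(\tfrac12l'''\theta_\rho m+l''m_\rho\big)=0.$$
Write $m=\sigma\,\nu(\theta)$, where $\nu=|l''|^{-1/2}$. On the open set $\{\theta_\rho\ne0\}$, the last identity says that $\sigma_\rho=0$. There the equation for $m$ becomes
$$\sigma_t\nu+\sigma\theta_\rho\big(\tfrac12\nu''\theta_\rho+l'\nu\big)=0.\tag{23}$$

Fix $t\in(0,T)$ and a component $I$ of $\{\theta_\rho(t,\cdot)\ne0\}$. Both $\sigma$ and $\sigma_t$ are constant on $I$. Since $\theta$ stays in a compact subset of $(0,\infty)$, there is a sequence in $I$ along which $\theta_\rho\to0$. Along it, (23) gives $\sigma_t=0$. Dividing (23) by $\theta_\rho$ and using the same sequence gives $\sigma=0$.

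Thus $m\theta_\rho=0$ everywhere, and by continuity also at $t=T$. At that time, (22) gives $m>0$ wherever $u''(\phi)>0$. So $\theta$ is constant on each component of this set, contrary to (O). Hence $K_2>0$, which completes (ii). ∎
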